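\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Bias and Variance Formulas for Local Exponential Growth Estimators, with a Correction for Even Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression can be guided by a differential equation through a local Taylor polynomial of degree $k$ with a single unknown parameter. Ge and Braun gave the asymptotic conditional bias and variance of this estimator for the equation $g'=\lambda g$ with $\lambda$ known. We give a short, complete derivation at an interior point where the random design has a positive, differentiable density. The kernel is a bounded, symmetric, compactly supported density, and the bandwidth satisfies $h\to0$ and $nh\to\infty$. Removing the Taylor polynomial before taking any limit leaves one product of two-term expansions and one use of Chebyshev's inequality. The variance and the odd-degree bias are confirmed. For even $k\ge2$, a constant in the bias has been stated both as $\lambda$ and as $\lambda/(k+2)$. We show that the correct value is the sum of the two, under the condition $nh^3\to\infty$, which is necessary unless $g$ is constant.
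\end{abstract}

\section{Introduction}

A regression curve may be estimated by committing to a parametric family or by smoothing the data locally. Kernel smoothing goes back to Nadaraya \cite{nadaraya} and Watson \cite{watson}, and its polynomial version is treated by Fan and Gijbels \cite{fan}. Raising the local degree reduces bias, but it adds parameters, and these are hard to estimate where observations are few. Ge and Braun \cite{gb24} use a differential equation to express every local coefficient through the first. This paper simplifies the proof of their main theoretical result and corrects one of its constants.

\subsection{The Local Exponential Growth Model}

The observations satisfy
\begin{equation}\label{model}
y_i=g(x_i)+\varepsilon_i,\qquad g'=\lambda g,\qquad x_i\in[a,b],\qquad i=1,\dots,n,
\end{equation}
with $\lambda$ known. Given the design $X=(x_1,\dots,x_n)$, the errors are uncorrelated and have mean zero and variance $\sigma^2(x_i)$. The DE1-$k$ estimator $\widehat g_k(x)$ fits the Taylor polynomial of degree $k\ge1$ dictated by the equation, using a kernel $K$ and a bandwidth $h$. We write
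\[
\mu_j=\int w^jK(w)\,dw,\qquad R(K)=\int K^2(w)\,dw,\qquad A=\frac{\lambda^{k+1}g(x)}{(k+1)!}.
\]

\subsection{The Bias and Variance Formulas}

The main result of \cite{gb24}, in its equations (5)--(7), concerns an interior point $x$, a smooth positive design density $f$, and a bounded symmetric kernel of compact support. It has three parts. The conditional variance has leading term $\sigma^2R(K)/\{nhf(x)\}$. (The factor $1/(nh)$ is dropped in the last line of equation (7) there, but appears in Table 7.) For odd $k$, the conditional bias has leading term $A\mu_{k+1}h^{k+1}$. For even $k$, the leading term is
\begin{equation}\label{form}
A\mu_{k+2}\left(\beta+\frac{f'(x)}{f(x)}\right)h^{k+2},
\end{equation}
with $\beta=\lambda$.

The third part cannot be proved as printed, because it is false whenever $\lambda g(x)\ne0$. The correct constant, and the meaning of $\beta$ in our proofs, is
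\begin{equation}\label{beta}
\beta=\lambda+\frac{\lambda}{k+2}.
\end{equation}
With this correction we prove all three parts for every $k\ge1$, assuming less smoothness of $f$ than \cite{gb24} does. That paper takes its bandwidth conditions from \cite{fan}. We use the usual ones: $h\to0$ and $nh\to\infty$, together with $nh^3\to\infty$ for the even-degree bias.

\subsection{A Two-Point Example}

The correction can be seen by hand. Take $k=2$, $g(z)=e^z$ and $x=0$, with two equally weighted design points $\pm t$. The fitted curve is a multiple of $1+z+z^2/2$, and least squares gives the bias
\[
\frac{(2+t^2)\cosh t+2t\sinh t}{2+4t^2+t^4/2}-1=\frac5{24}\,t^4+O(t^6).
\]
Here $t^4$ plays the role of $\mu_4h^4$ and $A=1/6$, so the coefficient corresponds to $\beta=5/4$, as in \eqref{beta}. This example is only an illustration and is not used in the proofs.

Local polynomials constrained by a differential equation were studied by Ding and Wu \cite{ding}, and the local fitting of a parametric model by Gozalo and Linton \cite{gozalo}. The work closest to ours is \cite{gb24} and its sequels \cite{gb25,gb26a,gb26b}, whose theorems give $\lambda/(k+2)$ for the constant in \eqref{form}. Nonlinear equations are considered in \cite{gb26c}. Our tools are classical. The mean and variance calculation for a kernel sum is found in Parzen \cite{parzen} and in \cite[Chapter 3]{fan}. Bounding a linear smoother directly through its weights is also standard; see Tsybakov \cite[Section 1.6]{tsybakov}. What we contribute is the shorter arrangement of the argument and the correction it reveals.

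Section 2 describes the approach, and Section 3 completes the proof. Section 4 compares the result with earlier statements and examines the conditions on the bandwidth and the design. Section 5 extends the proof to linear equations, and Section 6 is a brief discussion.

\section{Proposed Approach}

Let $K\ge0$ vanish outside $[-M,M]$. Fix $x$ and $k\ge1$, and put
\[
u_i=x_i-x,\qquad K_i=K(u_i/h),\qquad p(u)=\sum_{j=0}^k\frac{(\lambda u)^j}{j!}.
\]
The estimator of \cite{gb24} minimizes $\sum_iK_i\{y_i-\theta p(u_i)\}^2$ over $\theta$, so that
\begin{equation}\label{est}
\widehat g_k(x)=\frac{\sum_iK_i\,p(u_i)\,y_i}{\sum_iK_i\,p(u_i)^2}.
\end{equation}
We set it to zero if the denominator vanishes. Let $r(u)=g(x+u)-g(x)p(u)$ be the Taylor remainder. When the denominator is positive, linearity in the $y_i$ gives exactly
\begin{equation}\label{exact}
\Bias(\widehat g_k(x)\mid X)=\frac{\sum_iK_i\,p(u_i)\,r(u_i)}{\sum_iK_i\,p(u_i)^2},\qquad
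\Var(\widehat g_k(x)\mid X)=\frac{\sum_iK_i^2\,p(u_i)^2\,\sigma^2(x_i)}{\{\sum_iK_i\,p(u_i)^2\}^2}.
\end{equation}

The weights $K_i$ are nonnegative, and they vanish unless $|u_i|\le Mh$. On that window $p^2=1+O(h)$ uniformly. Hence, whatever the design, \emph{each factor $p(u_i)^2$ in \eqref{exact} may be deleted at the cost of an overall factor $1+O(h)$}. For the same reason, when $h$ is small the denominator is positive as soon as one $K_i$ is. The differential equation now enters only through the product $pr$.

\section{Theoretical Properties}

\subsection{Assumptions and Kernel Sums}

The asymptotic results hold for model \eqref{model} at a fixed $x\in(a,b)$ under these conditions.
\begin{itemize}
\item The $x_i$ are independent with density $f$, which is positive and differentiable at $x$.
\item $K$ is a bounded symmetric probability density vanishing outside $[-M,M]$.
\item $\sigma^2(\cdot)$ is continuous at $x$.
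\item The bandwidth is nonrandom, with $h\to0$ and $nh\to\infty$.
\end{itemize}

For a bounded measurable function $L$ of compact support, let $S(L)=(nh)^{-1}\sum_iL(u_i/h)$. By independence and a change of variable,
\[
\E\,S(L)=\int L(w)f(x+hw)\,dw,\qquad \Var\,S(L)\le\frac{\E\,S(L^2)}{nh}.
\]
On the support of $L$ we have $f(x+hw)=f(x)+hwf'(x)+o(h)$ uniformly. In particular, $\E\,S(L^2)=O(1)$. Chebyshev's inequality therefore gives
\begin{equation}\label{sum}
S(L)=f(x)\int L(w)\,dw+hf'(x)\int wL(w)\,dw+o(h)+O_p\{(nh)^{-1/2}\}.
\end{equation}
Write $S_j$ for $S(L)$ with $L(w)=w^jK(w)$. Then $S_j\to f(x)\mu_j$ in probability. Since $\mu_0=1$, the event $S_0>0$ has probability tending to one, and we work on this event.

\subsection{The Asymptotic Conditional Bias}

Since $k\ge1$ and $g(x+u)=g(x)e^{\lambda u}$,
\[
p(u)=1+\lambda u+O(u^2),\qquad r(u)=Au^{k+1}\Big\{1+\frac{\lambda u}{k+2}+O(u^2)\Big\}.
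\]
Their product is $Au^{k+1}\{1+\beta u+O(u^2)\}$, with $\beta$ as in \eqref{beta}. Substituting this in \eqref{exact} and deleting $p(u_i)^2$, we obtain
\begin{equation}\label{key}
\Bias(\widehat g_k(x)\mid X)=\{1+O(h)\}\,Ah^{k+1}\left\{\frac{S_{k+1}+\beta hS_{k+2}}{S_0}+O(h^2)\right\}.
\end{equation}
By \eqref{sum}, the fraction tends in probability to $\mu_{k+1}$, which settles odd $k$. For even $k$, symmetry gives $\mu_{k+1}=0$, and \eqref{sum} reads
\[
S_{k+1}/h=f'(x)\mu_{k+2}+o(1)+O_p\{(nh^3)^{-1/2}\}.
\]
If $nh^3\to\infty$, the fraction in \eqref{key} divided by $h$ thus tends in probability to $\mu_{k+2}\{f'(x)/f(x)+\beta\}$. This proves the following.

\begin{theorem}\label{thm:bias}
Assume the conditions of Section 3.1. If $k$ is odd, then
\[
\Bias(\widehat g_k(x)\mid X)=\frac{\lambda^{k+1}g(x)}{(k+1)!}\,\mu_{k+1}h^{k+1}+o_p(h^{k+1}).
\]
If $k\ge2$ is even and $nh^3\to\infty$, then
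\[
\Bias(\widehat g_k(x)\mid X)=\frac{\lambda^{k+1}g(x)}{(k+1)!}\,\mu_{k+2}\left(\lambda+\frac{\lambda}{k+2}+\frac{f'(x)}{f(x)}\right)h^{k+2}+o_p(h^{k+2}).
\]
\end{theorem}

\subsection{The Asymptotic Conditional Variance}

Delete $p(u_i)^2$ in \eqref{exact}, and note that $\sigma^2(x_i)=\sigma^2(x)+o(1)$ uniformly on the window. This gives
\begin{equation}\label{var}
\Var(\widehat g_k(x)\mid X)=\{1+O(h)\}\frac{\sum_iK_i^2\sigma^2(x_i)}{(\sum_iK_i)^2}
=\frac{\sigma^2(x)+o(1)}{nh}\cdot\frac{S(K^2)}{S_0^2}.
\end{equation}
By \eqref{sum}, the last fraction tends in probability to $R(K)/f(x)$. This proves the remaining part of the result.

\begin{theorem}\label{thm:var}
Under the conditions of Section 3.1, for every $k\ge1$,
\[
\Var(\widehat g_k(x)\mid X)=\frac{\sigma^2(x)R(K)}{nhf(x)}+o_p\Big(\frac1{nh}\Big).
\]
\end{theorem}

\section{Comparison of Results}

\subsection{Earlier Derivations and Constants}

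The derivation in \cite{gb24}, which reappears in the appendix of \cite{gb26a}, replaces sums by integrals while they still contain $p$. Three different integrals are then rescaled and approximated, and the one in the bias numerator is expanded into $2(k+1)$ terms. In \cite{gb26a}, nonconstant error variance takes a further calculation. Neither the truncation of the remainder nor the passage from sums to integrals comes with an error bound. The proof above evaluates one integral, which involves neither $p$ nor $\lambda$, and it bounds every error.

Table~\ref{tab} lists the constants for even degrees. The two summands of $\beta$ have separate sources: $\lambda$ comes from the weight $p$, and $\lambda/(k+2)$ comes from the second term of the remainder $r$. Equation (4) of \cite{gb24} keeps only the first term of $r$, and so loses the second summand. The later statements lack the first summand. Limits in probability are unique and $\mu_{k+2}>0$, so Theorem~\ref{thm:bias} refutes both versions for every even $k\ge2$ when $\lambda g(x)\neq0$.

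\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline
Statement & Constant in \eqref{form} & Coefficient for $k=2$\\
\hline
\cite[equation (6)]{gb24} & $\lambda$ & $4/24$\\
Theorem 1 of \cite{gb25,gb26a,gb26b} & $\lambda/(k+2)$ & $1/24$\\
Theorem~\ref{thm:bias} above & $\lambda+\lambda/(k+2)$ & $5/24$\\
\hline
\end{tabular}
\caption{Even-degree bias under model \eqref{model}. The last column is the coefficient of $\lambda^4g(x)\mu_4h^4$ for a uniform design. A repeated factor $h^{k+2}$ in \cite{gb25,gb26a} is read as a misprint.}
\label{tab}
\end{table}

For $k=0$ we have $p=1$, so the first summand really is absent. The same proof then gives the constant $\lambda/2$, and with it the familiar bias of the Nadaraya--Watson estimator $\widehat g_0$.

\subsection{The Bandwidth Condition}

No generality is lost by requiring $nh^3\to\infty$. Assume the conditions of Section 3.1, with $k\ge2$ even and $A\neq0$. Suppose that $h^{-(k+2)}\Bias(\widehat g_k(x)\mid X)$ converges in probability to a constant, while $nh^3$ has a finite limit along some subsequence. By \eqref{key}, $S_{k+1}/h$ converges in probability to a constant. Its mean also converges, to $f'(x)\mu_{k+2}$. Along the subsequence, therefore,
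\[
Z_n=\sqrt{nh}\,(S_{k+1}-\E S_{k+1})=\sqrt{nh^3}\,\frac{S_{k+1}-\E S_{k+1}}{h}
\]
converges in probability to a constant.

However, $Z_n$ is a sum of independent centred terms, each bounded by $O\{(nh)^{-1/2}\}$, and its variance tends to $f(x)\int w^{2k+2}K^2(w)\,dw>0$. By the Lindeberg central limit theorem it has a nondegenerate normal limit, which is a contradiction. Thus, unless $nh^3\to\infty$, there is no constant $c$ for which the conditional bias is $ch^{k+2}+o_p(h^{k+2})$.

\subsection{Sparse and Fixed Designs}

Equation \eqref{key} and the first equality in \eqref{var} use nothing about the design except that some $K_i$ is positive. Also, $|S_j|\le M^jS_0$. Hence there are constants $C$ and $h_0>0$, depending only on $k$, $\lambda$ and $M$, such that for $h\le h_0$,
\begin{align*}
|\Bias(\widehat g_k(x)\mid X)|&\le C|g(x)|h^{k+1},\\
|\Var(\widehat g_k(x)\mid X)-\Var(\widehat g_0(x)\mid X)|&\le Ch\,\Var(\widehat g_0(x)\mid X).
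\end{align*}
These bounds hold at every $x\in[a,b]$, including the endpoints, provided at least one observation has positive weight. For compactly supported kernels, the second proves the closeness to local constant regression that \cite{gb24} examines by simulation.

The model of \cite{gb24} also allows a fixed design. Let $x_i=F^{-1}(i/n)$, where $F^{-1}$ is the quantile function of $f$. Some regularity of $K$ is now unavoidable, since altering $K$ on a countable set can change every $K_i$ without changing any integral. Suppose that $K$ has bounded variation, so that $w^jK(w)$ and $K^2(w)$ do too.

For each of these functions $L$, the quantity $hS(L)$ is a Riemann sum on $(0,1]$ for $t\mapsto L\{(F^{-1}(t)-x)/h\}$. The variation of this function is at most the variation $V(L)$ of $L$. It follows that
\[
\Big|S(L)-\int L(w)f(x+hw)\,dw\Big|\le\frac{V(L)}{nh}.
\]
So \eqref{sum} holds with $O\{(nh)^{-1}\}$ as its last term. Theorems~\ref{thm:bias} and \ref{thm:var} follow as before, and for this design $nh^2\to\infty$ suffices in the even case.

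\section{Extension to Linear Differential Equations}

The theorems of \cite{gb25,gb26b} are stated for the equation $g'=\alpha g+\gamma$, where $\alpha$ and $\gamma$ are known functions. Suppose that these have $k+1$ continuous derivatives, so that $g$ has $k+2$. Retain $k\ge1$ and the conditions of Section 3.1.

Repeated differentiation writes the Taylor polynomial of $g$ at $x$ as $g(x)p(u)+q(u)$, where $p$ and $q$ are known polynomials and $p(u)=1+\alpha(x)u+O(u^2)$. The estimator is \eqref{est} with $y_i-q(u_i)$ in place of $y_i$. Then \eqref{exact} holds with $r(u)=g(x+u)-g(x)p(u)-q(u)$. Writing $c_j=g^{(j)}(x)/j!$, Taylor's theorem gives
\[
p(u)r(u)=c_{k+1}u^{k+1}+\{c_{k+2}+\alpha(x)c_{k+1}\}u^{k+2}+o(|u|^{k+2}).
\]
Since $p^2=1+O(h)$ still holds on the window, Theorem~\ref{thm:var} is unchanged, and \eqref{key} becomes
\[
\Bias(\widehat g_k(x)\mid X)=\{1+O(h)\}\,h^{k+1}\,\frac{c_{k+1}S_{k+1}+\{c_{k+2}+\alpha(x)c_{k+1}\}hS_{k+2}}{S_0}+o(h^{k+2}).
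\]
By \eqref{sum}, the bias is $c_{k+1}\mu_{k+1}h^{k+1}+o_p(h^{k+1})$ for odd $k$. For even $k$ and $nh^3\to\infty$, it is
\[
\left\{c_{k+2}+c_{k+1}\left(\alpha(x)+\frac{f'(x)}{f(x)}\right)\right\}\mu_{k+2}h^{k+2}+o_p(h^{k+2}).
\]
The term $c_{k+1}\alpha(x)$ should accordingly be added in Theorem 1 of \cite{gb25} and of \cite{gb26b}.

\section{Discussion}

On a shrinking window, the DE1-$k$ estimator has the weights of local constant regression up to a factor $1+O(h)$. This explains why its leading variance does not depend on $k$. Its bias is, up to the same kind of factor, a local average of the product $pr$. For odd $k$ the first term of that product decides the answer. For even $k$ symmetry lowers the contribution of the first term by one order, and the second terms of both $p$ and $r$ must be kept.

Like the main result of \cite{gb24}, our results assume a known, correctly specified equation and a compactly supported kernel. We have not treated estimated coefficients, data-driven bandwidths or nonlinear equations.

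\end{document}
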